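# THE COST OF BOUNDARY CONTROL FOR ROUGH OBLIQUE DERIVATIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study boundary control of an elliptic equation through an oblique derivative condition whose direction makes an angle of at most $\arctan K$ with the conormal. We compute the least $L^2$ control cost, over all Lipschitz fields of this kind, at which a given state can be approached. For $K<1$ it is the integral of an explicit piecewise quadratic function. For $K\ge1$ it is zero. Existence of optimal controls extends to measurable fields if $K<1$. If $K\ge 1$, it fails for a generic measurable field and suitable data. We also consider $-\Delta+1$ on smooth domains of dimension at least three. There, the exponent $p$ needed for a field-independent bound from $L^p$ controls to $L^2$ states is of exact order $K^2$ as $K\to\infty$. On the unit disc, order $K$ suffices.

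**MSC:** 49J20, 49J45, 35J25

**Keywords:** oblique derivative, boundary control, measurable coefficients, relaxation, critical exponent.

## 1 Introduction

This article is concerned with the state equation

$$Ly:=-\partial_j(a_{ij}\,\partial_i y)+a_i\,\partial_i y+a_0\,y=0\quad\text{in }\Omega\subset\mathbb R^N,\tag{1.1a}$$

$$(A\nu+\tau)\cdot\nabla y+b_0\,y=u\quad\text{on }\Gamma=\partial\Omega.\tag{1.1b}$$

Here $u$ is the control, $A=(a_{ij})$, $\nu$ is the outer unit normal, and $\tau$ is tangential. Every regular oblique derivative condition has this form after scaling.

For Lipschitz $\tau$, Wachsmuth and Wachsmuth [2014] showed that $u\mapsto y$ is bounded from $L^2(\Gamma)$ to $H^1(\Omega)$. They also obtained optimal controls and optimality conditions. Their bound comes from the Fredholm alternative, and its dependence on $\tau$ is not specified. We ask whether it can be made to depend on the angle of obliqueness alone, so that the regularity of $\tau$ can be dropped.

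Let $K$ bound the tangent of this angle. For the Laplacian, this means $|\tau|\le K$. Our first result is the exact lower bound for $\|u\|_{L^2(\Gamma)}^2$ when a state $y$ is approached using such fields. For $K\ge1$ it is zero. For $K<1$ it is the boundary integral of

$$Q_K(n,\xi)=\begin{cases}(1-K^2)\,(n^2-|\xi|^2)&\text{if }|\xi|\le K|n|,\\ (|n|-K|\xi|)_+^2&\text{otherwise,}\end{cases}\tag{1.2}$$

where $n=A\nu\cdot\nabla y+b_0y$ and $\xi$ is the tangential gradient of $y$, normalized as in Section 1.1. This holds in every dimension $N\ge2$, under the assumptions of Wachsmuth and Wachsmuth on the domain and the coefficients.

Our second result determines how much more integrability of the control is needed beyond $45^\circ$. Let $N\ge3$. No bound from $L^p(\Gamma)$ to $L^2(\Omega)$ is uniform in the field if $2\le p\le1+K^2/4$. For $L=-\Delta+1$, $b_0=0$ and smooth $\Gamma$, a uniform bound holds if $p\ge C_N(1+K^2)$. We do not determine the best constant $C_N$.

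For bounded data, estimates that do not use continuity of the field are well known, see Lieberman [2013]. Data in $L^p$ were treated for continuous fields by Calderón [1985] and Kenig and Pipher [1988]. In the plane, rough fields are accessible through conjugate functions, see Burdzy et al. [2017]. There the angle $45^\circ$ is classical, as it corresponds to the condition of Helson and Szegő [1960]. The flat model of (1.1) is the Cauchy process with drift, for which $L^p$ bounds are called Krylov estimates. Song and Xie [2018] proved them for small measurable drifts, and the preprint [arXiv:2612.43369] removes the smallness in a kinetic setting. To our knowledge, neither the cost (1.2) nor the quadratic law for the exponent has appeared before.

Several of our tools are borrowed. We use the identity of Rellich [1940] as a null form in the sense of Tartar [1979], much as Kohn and Strang [1986] use the determinant in optimal design. The function (1.2) is a subharmonic minorant of the kind employed by Pichorides [1972]. Iterated corrections of gradients appear in Wolff [1995] and Astala et al. [2008], and iterated circle averages in Edgar [1985]. The constant $1/4$ was suggested by Brownian motion stopped at a square-root boundary, see Davis [1976].

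Section 2 treats the state equation for $K<1$. Section 3 computes the cost and gives the lower bound for $p$, and Section 4 gives the upper bound. Section 5 draws the consequences for optimal control. Section 6 gives an exact operator norm on the unit disc.

### 1.1 Notation

Repeated coordinate indices are summed. We write $\|\cdot\|_p$ for the norm of $L^p(\Gamma)$, $t_+=\max\{t,0\}$, and $\partial_Ay=A\nu\cdot\nabla y$. The matrix

$$G=(A\nu\cdot\nu)\,A-(A\nu)(A\nu)^\top$$

has kernel $\mathbb R\nu$ and is positive definite on the tangent space. The vector $Dy=G^{1/2}\nabla y$ is tangential, depends only on the trace of $y$, and satisfies

$$(A\nu\cdot\nu)\,A\nabla y\cdot\nabla y=(\partial_Ay)^2+Dy\cdot Dy.\tag{1.3}$$

We write $\tau=G^{1/2}\beta$ with tangential $\beta$. Then (1.1b) reads

$$B_\beta y:=\partial_Ay+b_0y+\beta\cdot Dy=u.$$

Since $GA^{-1}G=(A\nu\cdot\nu)G$, the number $|\beta|$ is the tangent of the angle between $A\nu+\tau$ and $A\nu$ in the inner product given by $A^{-1}$. If $A$ is the identity, then $\beta=\tau$ and $D=\nabla_\Gamma$.

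For $K>0$, let $\mathcal M_K$ be the set of measurable tangential fields with $|\beta|\le K$. It is complete in the $L^1(\Gamma)$ metric. Its Lipschitz elements form the subset $\mathcal L_K$. This subset is dense, because Lipschitz approximations can be projected onto the tangent space and then onto the ball of radius $K$.

### 1.2 Standing assumptions

The domain $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded, connected and of class $C^{1,1}$. The matrix $A$ is symmetric, uniformly positive definite and Lipschitz on $\bar\Omega$. Hence $G^{1/2}$ is Lipschitz on $\Gamma$. Further, $a_i,a_0\in L^\infty(\Omega)$ and $b_0\in C^{0,1}(\Gamma)$. The functions $a_0$ and $b_0$ are nonnegative and do not both vanish identically.

A *state* is an element of $\mathcal H=\{y\in H^1(\Omega):Ly=0\}$. It is *regular* if it belongs to $W^{2,N+1}(\Omega)\subset C^1(\bar\Omega)$.

### 1.3 Preliminary results: A null form and a barrier

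The Dirichlet problem for $L$ is uniquely solvable in $H^1(\Omega)$ and in $W^{2,N+1}(\Omega)$, see [Gilbarg and Trudinger, 1983, Thms. 8.3, 9.15]. For Lipschitz $\beta$, we use the following facts from [Wachsmuth and Wachsmuth, 2014, Sect. 2] and [Troianiello, 1987, Ch. 3].

- The solution operator $S_\beta:L^2(\Gamma)\to\mathcal H$ of (1.1) is compact.
- Lipschitz controls have regular states, and $y=S_\beta B_\beta y$ for every regular state $y$.
- The strong maximum principle and Hopf's lemma hold in $W^{2,N+1}(\Omega)$. Thus $Ly\ge0$ and $B_\beta y\ge0$ imply $y\ge0$, and $S_\beta$ preserves positivity.

**Lemma 1.1.** *For every $\phi\in C^{0,1}(\Gamma)$ and all regular states $y$,*

$$\Big|\int_\Gamma\phi\,\big((B_0y)^2-|Dy|^2\big)\,ds\Big|\le C_\phi\|y\|_{H^1(\Omega)}^2.\tag{1.4}$$

*Moreover, with constants $c,C>0$,*

$$\int_\Gamma y\,B_0y\,ds\ge c\,\|y\|_{H^1(\Omega)}^2-C\|y\|_2^2.\tag{1.5}$$

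*Proof.* Let $X$ be a Lipschitz extension of $\phi A\nu$ to $\bar\Omega$. Then

$$\operatorname{div}\big(2(X\cdot\nabla y)A\nabla y-(A\nabla y\cdot\nabla y)X\big)=2(X\cdot\nabla y)\operatorname{div}(A\nabla y)+O(|\nabla y|^2).$$

By (1.1a), the right-hand side is $O(|\nabla y|^2+y^2)$. By (1.3), the boundary flux is $\phi((\partial_Ay)^2-|Dy|^2)$. Testing (1.1a) with $y$ times a Lipschitz extension of $\phi b_0$ bounds $\int_\Gamma\phi b_0y\,\partial_Ay\,ds$ in modulus by $C_\phi\|y\|^2_{H^1(\Omega)}$. The trace inequality now gives (1.4).

Green's formula and Gårding's inequality give (1.5) with $\|y\|_{L^2(\Omega)}$ in place of $\|y\|_2$. The trace is injective on $\mathcal H$, and $\mathcal H$ embeds compactly into $L^2(\Omega)$. Hence $\|y\|_{L^2(\Omega)}\le\varepsilon\|y\|_{H^1(\Omega)}+C_\varepsilon\|y\|_2$ for each $\varepsilon>0$, and (1.5) follows. $\square$

**Lemma 1.2.** *For every $K>0$ there are $\kappa>0$ and $z\in W^{2,N+1}(\Omega)$ with $\frac12\le z\le1$, $Lz\ge0$, and $B_\beta z\ge\kappa$ for all $\beta\in\mathcal M_K$.*

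*Proof.* Choose a smooth $\psi\ge0$ whose support meets $\Gamma$ only in $\{b_0>0\}$, and which is nontrivial on $\Gamma$ unless $b_0\equiv0$. Solve $Lv=a_0$ with $v=\psi$ on $\Gamma$. Then $v>0$ in $\Omega$.

On $Z=\{x\in\Gamma:v(x)=0\}$ we have $Dv=0$, and $\partial_Av<0$ by Hopf's lemma. Thus $\partial_Av+K|Dv|$ is uniformly negative on a neighborhood of $Z$. On the rest of $\Gamma$, the function $b_0$ is uniformly positive. For $z=1-\varepsilon v$ we have

$$Lz=(1-\varepsilon)a_0,\qquad B_\beta z\ge b_0z-\varepsilon(\partial_Av+K|Dv|).$$

Any sufficiently small $\varepsilon>0$ will do. $\square$

## 2 The state equation

For measurable fields we impose the boundary condition almost everywhere. Let $Y$ be the Hilbert space of states with trace in $H^1(\Gamma)$, normed by

$$\|y\|_Y^2=\|Dy\|_2^2+\|y\|_2^2.$$

It embeds compactly into $\mathcal H$. Solving the Dirichlet problem with smooth data shows that regular states are dense in $Y$ and in $\mathcal H$.

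By (1.4) with $\phi=1$, the operator $B_0$ extends continuously to $Y$. Hence $B_\beta:Y\to L^2(\Gamma)$ is defined for all $\beta\in\mathcal M_K$. By density, Lemma 1.1 holds on $Y$, and so does the identity $y=S_\beta B_\beta y$ for Lipschitz $\beta$.

**Theorem 2.1.** *Let $K<1$. For every $\beta\in\mathcal M_K$, the operator $B_\beta:Y\to L^2(\Gamma)$ is bijective, and*

$$\|y\|_Y\le C_K\|B_\beta y\|_2\quad\text{for all }y\in Y,\tag{2.1}$$

*where $C_K$ does not depend on $\beta$.*

*Proof.* We first take $\beta\in\mathcal L_K$. By Lemma 1.1, we can fix $\lambda>0$ so large that for all $y\in Y$,

$$\|B_0y+\lambda y\|_2^2\ge\|Dy\|_2^2+(2\lambda c-C)\|y\|_{H^1(\Omega)}^2+(\lambda^2-2\lambda C)\|y\|_2^2\ge\|y\|_Y^2.$$

Thus $\|B_\beta y+\lambda y\|_2\ge(1-K)\|y\|_Y$. Let $R$ be the solution operator of (1.1) with $b_0+\lambda$ in place of $b_0$. By density of Lipschitz data, $R$ maps $L^2(\Gamma)$ into $Y$ with norm at most $(1-K)^{-1}$. It preserves positivity. For the function $z$ of Lemma 1.2, the maximum principle gives

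$$\lambda Rz\le\rho z,\qquad\rho=\frac{\lambda}{\lambda+\kappa}<1.$$

Let $y\in Y$, $u=B_\beta y$ and $m\ge0$. Then

$$y=Ru+\lambda Ry\le Ru+\rho mz+\lambda R(y-mz)_+.$$

Fix $q\in(2,\infty)$ with $H^1(\Gamma)\subset L^q(\Gamma)$. We obtain

$$\|(y-\rho mz)_+\|_q\le C_1\big(\|u\|_2+\|(y-mz)_+\|_2\big).$$

Define $\delta$ by $C_1\delta^{1/2-1/q}=1/2$. Let $m$ be the least nonnegative number for which $\{y>mz\}\subset\Gamma$ has measure at most $\delta$. Hölder's inequality lets us absorb the last term, so

$$\|(y-\rho mz)_+\|_q\le2C_1\|u\|_2.$$

If $m>0$, then $\{y\ge mz\}$ has measure at least $\delta$, and therefore $\frac12(1-\rho)m\,\delta^{1/q}\le2C_1\|u\|_2$. In either case $\|y_+\|_2\le C\|u\|_2$. The same holds for $-y$. Now $y=R(u+\lambda y)$ gives (2.1).

For fixed $y$, inequality (2.1) passes to $\beta\in\mathcal M_K$ by dominated convergence. The range of $B_0$ is closed and contains the Lipschitz functions, so $B_0$ is onto. The method of continuity along $B_{t\beta}$, $0\le t\le1$, finishes the proof. $\square$

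For $K<1$ we may therefore write $S_\beta=B_\beta^{-1}$ for all $\beta\in\mathcal M_K$.

## 3 The cost of a state

For $2\le p<\infty$, we define the cost of $y\in\mathcal H$ by

$$\mathcal C_{K,p}(y)=\lim_{\varepsilon\downarrow0}\ \inf\big\{\|u\|_p^p:\ u\in L^p(\Gamma),\ \beta\in\mathcal L_K,\ \|S_\beta u-y\|_{H^1(\Omega)}<\varepsilon\big\}.$$

Only Lipschitz fields enter this definition. The functional $\mathcal C_{K,p}$ is lower semicontinuous on $\mathcal H$ by construction.

**Theorem 3.1.**

(a) *If $K<1$, then*

$$\mathcal C_{K,2}(y)=\int_\Gamma Q_K(B_0y,Dy)\,ds\quad\text{for }y\in Y,$$

*and $\mathcal C_{K,2}(y)=\infty$ for $y\in\mathcal H\setminus Y$.*

(b) *If $K\ge1$, then $\mathcal C_{K,2}$ vanishes on $\mathcal H$.*

(c) *If $N\ge3$ and $2\le p\le1+K^2/4$, then $\mathcal C_{K,p}$ vanishes on $\mathcal H$.*

We prepare the proof with two lemmas. Minimizing pointwise over the field leads to

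$$f(n,\xi):=\min_{|\beta|\le K}|n+\beta\cdot\xi|^p=(|n|-K|\xi|)_+^p.\tag{3.1}$$

Rapid oscillations of the state can lower the cost further. They move the pair $(B_0y,Dy)$ along circles, which motivates the next definition.

Let $\mathcal G$ be the class of functions $g:\mathbb R\times\mathbb R^{N-1}\to[0,\infty)$ with three properties: $g$ is positively $p$-homogeneous, $g$ depends only on $|n|$ and $|\xi|$, and $g^{1/p}$ has Lipschitz constant at most $1+K$. Such a function can be evaluated with $\xi$ in any tangent space, and we write $g[y]=g(B_0y,Dy)$. Put

$$(\mathcal Ag)(n,\xi)=\inf_{\eta\in\mathbb R^{N-1}}\frac1{2\pi}\int_0^{2\pi}g\big(n+|\eta|\cos t,\ \xi-\eta\sin t\big)\,dt.\tag{3.2}$$

Then $\mathcal Ag\le g$ and $\mathcal Ag\in\mathcal G$, the Lipschitz bound being preserved by Minkowski's inequality. Hence the iterates $\mathcal A^jf$ decrease to some $\hat f\in\mathcal G$. By monotone convergence, $\hat f(n,\xi)$ is at most its average over each circle in (3.2).

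**Lemma 3.2.** *Let $y$ be a regular state, $U\subset\Gamma$ relatively open, and $\varepsilon>0$. There is a regular state $\tilde y$ with*

$$\|\tilde y-y\|_{H^1(\Omega)}<\varepsilon,\qquad|B_0(\tilde y-y)|+|D(\tilde y-y)|<\varepsilon\ \text{ on }\Gamma\setminus U,\tag{3.3}$$

*and*

$$\int_Uf[\tilde y]\,ds\le\int_U\hat f[y]\,ds+\varepsilon.$$

*Proof.* It suffices to find, for any $g\in\mathcal G$, a regular state that satisfies (3.3) and

$$\int_Ug[\tilde y]\,ds\le\int_U(\mathcal Ag)[y]\,ds+\varepsilon.\tag{3.4}$$

Indeed, we then choose $j$ large and apply this step successively to $g=\mathcal A^{j-1}f,\dots,\mathcal Af,f$, with smaller tolerances.

*Choice of directions.* Let $\delta>0$ and $x_0\in U$. Choose a tangent vector $\eta\ne0$ at $x_0$ for which the average in (3.2), centered at $(B_0y,Dy)(x_0)$, is less than $(\mathcal Ag)[y](x_0)+\delta$. Choose a linear function $\varphi$ with $D\varphi(x_0)=\eta$. By continuity, $D\varphi(x)$ has the same two properties at all $x\in\Gamma$ near $x_0$.

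We can thus find finitely many disjoint compact sets $F_l\subset U$, each contained in one such neighborhood with its function $\varphi_l$, for which

$$\int_{U\setminus\bigcup F_l}g[y]\,ds<\delta.$$

*Complex phases.* If $h$ is Lipschitz on $\Gamma$, then $|h(x)\nu(x)\cdot(x'-x)|\le C|x'-x|^2$ for $x,x'\in\Gamma$. Whitney's theorem [Stein, 1970, Ch. VI] therefore gives a $C^{1,1}$ function with value $0$ and gradient $h\nu$ on $\Gamma$. We take $h=(|D\varphi_l|-\mathrm i\,\partial_A\varphi_l)/(A\nu\cdot\nu)$ and add $\mathrm i\varphi_l$. This yields $\Phi_l\in C^{1,1}(\bar\Omega;\mathbb C)$ with

$$\Phi_l=\mathrm i\varphi_l,\qquad\partial_A\Phi_l=|D\varphi_l|\qquad\text{on }\Gamma.$$

By (1.3), the Lipschitz function $A\nabla\Phi_l\cdot\nabla\Phi_l$, formed without complex conjugation, vanishes on $\Gamma$. It is therefore $O(d)$, where $d=\operatorname{dist}(\cdot,\Gamma)$. Since $D\varphi_l\ne0$ on $F_l$, we also have $\operatorname{Re}\Phi_l\le-cd$ near $F_l$, with $c>0$.

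*Oscillating states.* Choose smooth cut-off functions $0\le\chi_l\le1$ with $\chi_l=1$ on $F_l$. We take their supports disjoint, contained in the neighborhoods just described, and meeting $\Gamma$ only in $U$. Set

$$w_k=\frac1k\sum_l\chi_l\operatorname{Re}e^{k\Phi_l}.$$

Then

$$|w_k|+|\nabla w_k|\le Ce^{-ckd},\qquad|Lw_k|\le C(1+kd)e^{-ckd}.$$

Hence $w_k\to0$ in $H^1(\Omega)$ and $Lw_k\to0$ in $L^{N+1}(\Omega)$. The solution of $Lv_k=Lw_k$ with zero boundary values tends to zero in $W^{2,N+1}(\Omega)$, and thus in $C^1(\bar\Omega)$.

The functions $y_k=y+w_k-v_k$ are regular states. They satisfy (3.3) for large $k$. Uniformly on $\Gamma$,

$$B_0y_k=B_0y+\sum_l\chi_l|D\varphi_l|\cos k\varphi_l+o(1),\qquad Dy_k=Dy-\sum_l\chi_lD\varphi_l\sin k\varphi_l+o(1).$$

The phase $\varphi_l$ has no critical point on $\Gamma\cap\operatorname{supp}\chi_l$. With $\eta=\sum_l\chi_lD\varphi_l$, the Riemann–Lebesgue lemma gives

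$$\lim_{k\to\infty}\int_Ug[y_k]\,ds=\int_U\frac1{2\pi}\int_0^{2\pi}g\big(B_0y+|\eta|\cos t,\ Dy-\eta\sin t\big)\,dt\,ds.$$

The integrand is bounded independently of the cut-offs. As their supports shrink to the sets $F_l$, the right-hand side tends to at most $\int_U(\mathcal Ag)[y]\,ds+\delta(1+|\Gamma|)$. Choosing first $\delta$, then the cut-offs, and then $k$ proves (3.4). $\square$

For $K<1$, maximizing over $c$ shows that

$$Q_K=\max_{0\le c\le1-K^2}q_c,\qquad q_c(n,\xi)=\frac c{K^2+c}\,n^2-c\,|\xi|^2.\tag{3.5}$$

Indeed, $q_c$ is concave in $c$, and for $n,\xi\neq0$ it is stationary at $K^2+c=K|n|/|\xi|$. The supremum over all $c\ge0$ is $(|n|-K|\xi|)_+^2$. In particular,

$$Q_K(n,\xi)\le(|n|-K|\xi|)_+^2,\qquad Q_K(n,\xi)\le(1-K^2)\,n^2.\tag{3.6}$$

**Lemma 3.3.** *In case (a) of Theorem 3.1, $\hat f\le Q_K$. In cases (b) and (c), $\hat f=0$.*

*Proof.* (a) For $|\xi|\ge K|n|$ we have $\hat f\le f=Q_K$. Fix a unit vector $e$. The function $(n,r)\mapsto\hat f(n,re)$ is subharmonic in the plane. On the sector $|r|\le Kn$, the harmonic function $h=n^2-r^2$ is positive away from the origin. By homogeneity, $\hat f/h$ attains a maximum $m$ there. The strong maximum principle for $\hat f-mh$ shows that $m$ is attained on the bounding rays. On these rays $f/h=1-K^2$. Hence $\hat f\le(1-K^2)h=Q_K$ in the sector.

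(b) The function $\hat f$ is nonincreasing in $K$. By (a) and (3.6), it is at most $(1-K'^2)n^2$ for every $K'<1$.

(c) We have $\hat f=0$ for $|n|\le K|\xi|$. For $n>0$, put

$$h(n,\xi)=n^pe^{-\sigma/2},\qquad\sigma=\frac{pK^2|\xi|^2}{n^2}.$$

Suppose that $\hat f\ne0$. By homogeneity, $\hat f/h$ attains a maximum $m>0$ at a point with $n>K|\xi|$. There $0\le\sigma<p$. Since $N-1\ge2$, there is a unit vector $e\perp\xi$, and at this point

$$\partial_n^2h+\partial_e^2h=\frac h{n^2}\Big((p+\sigma)^2-p-3\sigma-pK^2\Big).$$

The function $(p+\sigma)^2-p-3\sigma$ is convex in $\sigma$. It equals $p(p-1)$ at $\sigma=0$ and $4p(p-1)$ at $\sigma=p$. For $0\le\sigma<p$ it is therefore less than $4p(p-1)\le pK^2$.

Thus the average of $h$ over a small circle in (3.2) with $\eta$ parallel to $e$ is less than its value at the center. Since $\hat f\le mh$ with equality at the center, the same is true of $\hat f$. This contradicts the averaging inequality for $\hat f$. $\square$

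*Proof of Theorem 3.1.* Let $y$ be a regular state. Some $\beta\in\mathcal M_K$ realizes the minimum (3.1) at $(B_0y,Dy)$ everywhere. Approximate it by $\beta_k\in\mathcal L_K$. Since $y=S_{\beta_k}B_{\beta_k}y$, dominated convergence gives $\mathcal C_{K,p}(y)\le\int_\Gamma f[y]\,ds$. Lemma 3.2 with $U=\Gamma$ and lower semicontinuity improve this to

$$\mathcal C_{K,p}(y)\le\int_\Gamma\hat f[y]\,ds.$$

Lemma 3.3 and the density of regular states give (b) and (c). They also give the upper bound in (a), because $y\mapsto\int_\Gamma Q_K[y]\,ds$ is continuous on $Y$.

For the lower bound in (a), let $y_k=S_{\beta_k}u_k\to y$ in $H^1(\Omega)$, with $\beta_k\in\mathcal L_K$ and $\|u_k\|_2$ bounded. By Theorem 2.1, $y\in Y$ and $w_k=y_k-y\rightharpoonup0$ in $Y$. Let $c:\Gamma\to[0,1-K^2]$ be Lipschitz. By (3.1), (3.5) and (3.6), we have $u_k^2\ge q_c[y_k]$. Expanding this quadratic form gives

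$$\|u_k\|_2^2\ge\int_\Gamma q_c[y]\,ds+\int_\Gamma q_c[w_k]\,ds+o(1).$$

Since $K^2+c\le1$,

$$\int_\Gamma q_c[w_k]\,ds\ge\int_\Gamma c\,\big((B_0w_k)^2-|Dw_k|^2\big)\,ds,$$

and the right-hand side tends to zero by (1.4). Hence $\liminf\|u_k\|_2^2\ge\int_\Gamma q_c[y]\,ds$. By dominated convergence, this extends to measurable $c$ with values in $[0,1-K^2]$. Choosing the maximizer in (3.5) completes the proof. $\square$

Approaching any nonzero state at zero cost rules out a uniform bound. Together with Theorem 2.1, this gives the following.

**Corollary 3.4.** *The operators $S_\beta$, $\beta\in\mathcal L_K$, are uniformly bounded from $L^2(\Gamma)$ to $H^1(\Omega)$ if and only if $K<1$. They are not uniformly bounded from $L^p(\Gamma)$ to $L^2(\Omega)$ if $p=2$ and $K\ge1$, or if $N\ge3$ and $2\le p\le1+K^2/4$.*

## 4 Controls of higher integrability

We now show that the order $K^2$ in Corollary 3.4 is optimal. We use the equation of [Wachsmuth and Wachsmuth, 2014, Example 4.5], for which $\beta=\tau$.

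**Theorem 4.1.** *Let $\Gamma$ be of class $C^\infty$, $L=-\Delta+1$ and $b_0=0$. There is $C_N\geq2$, depending only on $N$, such that for all $K>0$ and $p\ge C_N(1+K^2)$,*

$$\sup_{\tau\in\mathcal L_K}\|S_\tau\|_{L^p(\Gamma)\to L^2(\Omega)}<\infty.$$

*Proof.* It suffices to treat smooth $\tau$. Indeed, for a fixed regular state, the inequality $\|y\|_{L^2(\Omega)}\le C\|B_\tau y\|_p$ is stable under uniform convergence of $\tau$, and Lipschitz controls are dense.

Put $\ell=(1+K^2)^{1/2}$ and $q=1+\varepsilon$, where $1<q<N/(N-1)$. Constants $C$ may depend on $\Omega$, $K$ and $q$, but not on $\tau$. Constants $c_N$ depend only on $N$.

If $\Delta v=v$, then $|v|$ is subharmonic. The Poisson kernel of $\Omega$ is $O(|x-x'|^{1-N})$. Hence smooth solutions satisfy

$$\|v\|_{L^q(\Omega)}\le C\|v\|_1,\qquad\|v\|_{L^2(\Omega)}\le C\|v\|_2.\tag{4.1}$$

*Step 1: the adjoint state.* Let $\mu$ be the adjoint state for the functional $y\mapsto\int_\Gamma y\,ds$. By elliptic regularity, $\mu\in C^\infty(\bar\Omega)$, and

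$$\Delta\mu=\mu\ \text{ in }\Omega,\qquad\partial_\nu\mu-\operatorname{div}_\Gamma(\mu\tau)=1\ \text{ on }\Gamma,\qquad\int_\Gamma S_\tau u\,ds=\int_\Gamma\mu u\,ds.\tag{4.2}$$

Positivity of $S_\tau$ gives $\mu\ge0$. At a zero on $\Gamma$ we would have $\nabla_\Gamma\mu=0$ and $\partial_\nu\mu\le0$, which contradicts (4.2). So $\mu>0$ on $\bar\Omega$.

Lemma 1.2 gives $S_\tau1\le1/\kappa$. Thus $\|\mu\|_1\le C$, and $\|\mu\|_{L^q(\Omega)}\le C$ by (4.1). Our aim is to bound $X:=\|\mu\|_q$.

Fix $d\in C^\infty(\bar\Omega)$ that equals the distance to $\Gamma$ near $\Gamma$, with $|\nabla d|\le1$ and $0<d\le\min\{1,\operatorname{dist}(\cdot,\Gamma)\}$ in $\Omega$. The interior gradient estimate for positive solutions reads

$$d\,|\nabla\mu|\le c_N\,\mu.\tag{4.3}$$

*Step 2: an extension of the field.* Let $M$ solve $\Delta M=M$ componentwise, with $M=\mu(\nu-\tau)$ on $\Gamma$. Put $V=M/\mu$. The maximum principle for $\ell\mu-e\cdot M$, with $|e|=1$, gives $|V|\le\ell$. Moreover,

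$$\mu\,\Delta V_i+2\nabla\mu\cdot\nabla V_i=0.\tag{4.4}$$

Set $E=\mu+M\cdot\nabla d$. We claim that

$$\|E/d\|_{L^q(\Omega)}\le C,\qquad\|\operatorname{div}M\|_{L^q(\Omega)}\le C(1+X).\tag{4.5}$$

The function $E$ vanishes on $\Gamma$ and satisfies

$$\Delta E-E=2\,\partial_j(M_i\,\partial_i\partial_jd)-M\cdot\nabla\Delta d.$$

The right-hand side is bounded in $W^{-1,q}(\Omega)$. So the $W^{1,q}$ estimate for the Dirichlet problem and Hardy's inequality give the first bound.

Let $\Lambda$ be the Dirichlet-to-Neumann map of $-\Delta+1$. On $\Gamma$ we have $\operatorname{div}M=\nu\cdot\partial_\nu M+\operatorname{div}_\Gamma M$ and $\nu\cdot M=\mu$. With (4.2), this gives

$$\operatorname{div}M=\nu_i\,\Lambda M_i-\Lambda(\nu_iM_i)+\mu\operatorname{div}_\Gamma\nu+1\quad\text{on }\Gamma.$$

The map $\Lambda$ is a pseudodifferential operator of order one. Its commutator with $\nu_i$ has order zero and is bounded on $L^q(\Gamma)$, see [Taylor, 2011, Chs. 7, 13]. Applying (4.1) to $v=\operatorname{div}M$ gives the second bound.

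*Step 3: the gradient of $V$ controls that of $\mu$.* Define

$$I=\int_\Omega d\,\mu^{q-2}|\nabla\mu|^2\,dx,\qquad J=\int_\Omega d\,\mu^q|\nabla V|^2\,dx.$$

The matrix $T=2\nabla\mu\,\nabla\mu^\top-|\nabla\mu|^2\,\mathrm{Id}$ has divergence $2\mu\nabla\mu$. We integrate the divergence of $d^2\mu^{q-2}\,TV$ over $\Omega$ and use $V\cdot\nabla d=E/\mu-1$. This yields

$$\begin{aligned}2I={}&\int_\Omega2d\,\mu^{q-3}|\nabla\mu|^2E\,dx-\int_\Omega2d^2\mu^{q-1}\,V\cdot\nabla\mu\,dx-\int_\Omega d^2\mu^{q-2}\,T:\nabla V\,dx\\&-\int_\Omega\Big[4d\,\mu^{q-2}\,\nabla d\cdot\nabla\mu+(q-2)\,d^2\mu^{q-3}|\nabla\mu|^2\Big]\,V\cdot\nabla\mu\,dx.\end{aligned}$$

By (4.3), the first two integrands are bounded in modulus by $C\mu^{q-1}|E|/d$ and $C\mu^q$. Their integrals are therefore bounded by $C$. The third integrand is bounded by $c_Nd\,\mu^{q-1}|\nabla\mu||\nabla V|$, so it contributes at most $c_N\sqrt{IJ}$.

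The square bracket is bounded by $c_Nd\,\mu^{q-2}|\nabla\mu|$, and hence also by $c_N\mu^{q-1}$. We insert

$$V\cdot\nabla\mu=\operatorname{div}M-\mu\operatorname{div}V.$$

By (4.5), the last integral then contributes at most $C(1+X)+c_N\sqrt{IJ}$. Young's inequality gives

$$I\le c_N^*J+C(1+X),\tag{4.6}$$

where $c_N^*\ge N$ depends neither on $K$ nor on $q$.

*Step 4: conclusion.* Put $\Psi=\mu^q(2\ell^2-|V|^2)$, so that $\mu^q\le\Psi\le2\ell^2\mu^q$. By (4.4) and Young's inequality,

$$\begin{aligned}\Delta\Psi&=q\Psi+q\varepsilon\,(2\ell^2-|V|^2)\,\mu^{q-2}|\nabla\mu|^2-2\varepsilon\,\mu^{q-1}\nabla\mu\cdot\nabla|V|^2-2\mu^q|\nabla V|^2\\&\le q\Psi+8\varepsilon\ell^2\mu^{q-2}|\nabla\mu|^2-\mu^q|\nabla V|^2.\end{aligned}$$

Green's formula gives

$$X^q\le\int_\Gamma\Psi\,ds=\int_\Omega(d\,\Delta\Psi-\Psi\,\Delta d)\,dx\le C+8\varepsilon\ell^2I-J.$$

Choose $\varepsilon=1/(8c_N^*\ell^2)$, which is compatible with $q<N/(N-1)$. Then (4.6) gives $X^q\le C(1+X)$, and so $X\le C$.

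Since $S_\tau$ preserves positivity, $(S_\tau u)^2\le(S_\tau1)\,S_\tau(u^2)$. By (4.1), (4.2) and Hölder's inequality,

$$\|S_\tau u\|_{L^2(\Omega)}^2\le C\int_\Gamma\mu\,u^2\,ds\le C\|u\|_{2+2/\varepsilon}^2.$$

The theorem follows with $C_N=2+16c_N^*$. $\square$

## 5 The optimal control problem

Let $\alpha>0$, and let $j:H^1(\Omega)\to\mathbb R$ be continuous and bounded below. We consider the functional

$$\mathcal J(y,u)=j(y)+\frac\alpha2\|u\|_2^2.$$

We first determine the best value that Lipschitz fields of a given angle can achieve without control constraints.

**Theorem 5.1.** *We have*

$$\inf_{\beta\in\mathcal L_K}\ \inf_{u\in L^2(\Gamma)}\mathcal J(S_\beta u,u)=\begin{cases}\displaystyle\min_{y\in Y}\Big(j(y)+\frac\alpha2\int_\Gamma Q_K(B_0y,Dy)\,ds\Big)&\text{if }K<1,\\[2mm]\displaystyle\inf_{y\in\mathcal H}j(y)&\text{if }K\ge1.\end{cases}$$

*In particular, this value does not depend on $\alpha$ if $K\ge1$.*

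*Proof.* By continuity of $j$ and the definition of the cost, the left-hand side is the infimum of $j+\frac\alpha2\mathcal C_{K,2}$ over $\mathcal H$. Now apply Theorem 3.1. For $K<1$, the sublevel sets of $\mathcal C_{K,2}$ are closed in $\mathcal H$ and, by Theorem 2.1, bounded in $Y$. They are thus compact in $\mathcal H$, and the minimum is attained. $\square$

Next we fix a single measurable field $\beta$ and bounds $u_a\le u_b$ in $L^2(\Gamma)$. The problem is

$$\text{minimize }\mathcal J(y,u)\quad\text{subject to}\quad y\in Y,\quad B_\beta y=u,\quad u_a\le u\le u_b.\tag{5.1}$$

The next result shows that the existence theorem [Wachsmuth and Wachsmuth, 2014, Thm. 4.1] extends to all of $\mathcal M_K$ exactly when $K<1$.

**Theorem 5.2.**

(a) *Let $K<1$ and $\beta\in\mathcal M_K$. Then (5.1) has a solution. If $j$ is Fréchet differentiable, every local solution $(\bar y,\bar u)$ satisfies*

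$$\big(\alpha\bar u+S_\beta^*j'(\bar y),\,u-\bar u\big)_{L^2(\Gamma)}\ge0\quad\text{whenever }u_a\le u\le u_b.$$

(b) *Let $K\ge1$. For all $\beta$ in a dense $G_\delta$ subset of $\mathcal M_K$, every state is the $H^1(\Omega)$ limit of regular states $y_k$ with $\|B_\beta y_k\|_2\to0$.*

(c) *Let $\beta$ be as in (b), let $y_d$ be the state with boundary value $1$, and let $j(y)=\frac12\|y-y_d\|^2_{L^2(\Omega)}$. There is $0\le u_b\in L^2(\Gamma)$ such that (5.1) with $u_a=-u_b$ has no solution. The problem without control constraints has no solution either.*

*Proof.* (a) By Theorem 2.1, $S_\beta:L^2(\Gamma)\to H^1(\Omega)$ is compact. The admissible controls form a convex, weakly compact set. The direct method gives existence, and differentiation along segments gives the inequality.

(b) For a regular state $y$ and $\varepsilon>0$, let $\mathcal O(y,\varepsilon)$ be the set of $\beta\in\mathcal M_K$ for which some regular state $\tilde y$ satisfies

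$$\|\tilde y-y\|_{H^1(\Omega)}<\varepsilon,\qquad\|B_\beta\tilde y\|_2<\varepsilon.$$

This set is open. We show that it is dense.

Let $\beta_0\in\mathcal L_K$ and $\delta>0$. The continuous function $B_{\beta_0}y$ is the weak $L^2(\Gamma)$ limit of Lipschitz functions $u_k$ whose supports have measure less than $\delta$. To construct them, divide $\Gamma$ into small cells. In each cell, place a uniformly bounded bump with the correct integral on a fixed small fraction of the cell.

By compactness of $S_{\beta_0}$, the regular state $y'=S_{\beta_0}u_k$ is within $\varepsilon/2$ of $y$ for some $k$. We apply Lemma 3.2 to $y'$ and $U=\{u_k\ne0\}$, with $p=2$ and a tolerance $\varepsilon'$. Let $\tilde y$ be the resulting state. Define $\beta=\beta_0$ outside $U$. On $U$, let $\beta$ realize the minimum (3.1) for $\tilde y$. Since $\hat f=0$ and $B_{\beta_0}y'=0$ outside $U$,

$$\|B_\beta\tilde y\|_2^2\le\varepsilon'+|\Gamma|(1+K)^2\varepsilon'^2.$$

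For small $\varepsilon'$ we obtain $\beta\in\mathcal O(y,\varepsilon)$, and $\|\beta-\beta_0\|_1\le2K\delta$. This proves density.

Now intersect the sets $\mathcal O(y,1/m)$ over $m\in\mathbb N$ and over a countable dense set of regular states $y$. Baire's theorem gives (b).

(c) Choose $y_k\to y_d$ with $\|B_\beta y_k\|_2\le2^{-k}$, and put $u_b=\sum_k|B_\beta y_k|$. The pairs $(y_k,B_\beta y_k)$ are admissible, so the infimum is zero. A minimizer would have $y=y_d$ and $u=0$. Since $Dy_d=0$, this would give $B_0y_d=B_\beta y_d=0$. Then $y_d=S_0B_0y_d=0$, a contradiction. $\square$

## 6 A specific setting

Let $\Omega$ be the unit disc, $L=-\Delta+1$ and $b_0=0$. This is the setting of the computations in [Wachsmuth and Wachsmuth, 2014, Sect. 5]. Here the worst-case norm of the control-to-state map can be found exactly.

**Theorem 6.1.** *For $K<1$, with operator norms taken from $L^2(\Gamma)$ to $L^2(\Omega)$,*

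$$\sup_{\beta\in\mathcal L_K}\|S_\beta\|=\frac{\|S_0\|}{\sqrt{1-K^2}}.$$

*Proof.* Rellich's identity with the vector field $x$ gives, for $y\in Y$,

$$\int_\Gamma\big((\partial_\nu y)^2-|\nabla_\Gamma y|^2\big)\,ds=\|y\|_2^2-2\|y\|_{L^2(\Omega)}^2.\tag{6.1}$$

Expand $y$ in the functions $I_{|m|}(r)e^{\mathrm im\vartheta}$, where $I_m$ is the modified Bessel function. For $m\ge0$, the quotient $I_m/I_0$ is nondecreasing, because $(r(I_m'I_0-I_mI_0'))'=m^2I_mI_0/r$. Hence $\|y\|_2/\|y\|_{L^2(\Omega)}$ is smallest for $y_0=I_0(|x|)$. Thus (6.1) is at least $\gamma\|y\|^2_{L^2(\Omega)}$, where

$$\gamma=\|\partial_\nu y_0\|_2^2\big/\|y_0\|^2_{L^2(\Omega)}.$$

Taking $c=1-K^2$ in (3.5), we obtain

$$\|B_\beta y\|_2^2\ge(1-K^2)\,\gamma\,\|y\|^2_{L^2(\Omega)}\quad\text{for all }\beta\in\mathcal L_K.$$

The constant is optimal, since Theorem 3.1 gives $\mathcal C_{K,2}(y_0)=(1-K^2)\gamma\|y_0\|^2_{L^2(\Omega)}$. Finally, (6.1) shows that $\|\partial_\nu y\|_2^2\ge\gamma\|y\|^2_{L^2(\Omega)}$, with equality for $y_0$. So $\|S_0\|^2=1/\gamma$. $\square$

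**Remark 6.2.** The restriction $N\ge3$ in Theorem 3.1(c) cannot be dropped, as the classical conjugate function argument shows. On the disc, regard a smooth $\beta$ as a scalar multiple of the counterclockwise unit tangent, and put $\omega=\arctan K$. Let $F$ be holomorphic and zero-free, with $|F(0)|=1$ and $\arg F=\arctan\beta$ on $\Gamma$. For $1<q<\pi/(2\omega)$,

$$\cos(q\omega)\,\|F\|_q^q\le\int_\Gamma\operatorname{Re}F^q\,ds\le2\pi.$$

By the Cauchy–Riemann equations, the positive harmonic function $\mu=\operatorname{Re}F$ satisfies $\partial_\nu\mu=\partial_s(\beta\mu)$. Hence $\int_\Omega\mu\,S_\beta u\,dx=\int_\Gamma\mu u\,ds$.

We have $\mu(0)\ge\cos\omega$, and the circular means of a state are proportional to $I_0(r)$. Harnack's inequality and positivity thus give $\|S_\beta u\|_1\le C\|u\|_{q/(q-1)}$. For each $r>1$ we also have $|S_\beta u|^r\le C\,S_\beta(|u|^r)$, and states satisfy $\|y\|_{L^2(\Omega)}\le C_r\|y\|_r$. Therefore the operators $S_\beta$, $\beta\in\mathcal L_K$, are uniformly bounded from $L^p(\Gamma)$ to $L^2(\Omega)$ whenever $p\ge2$ and $p>\pi/(\pi-2\omega)$. This exponent is asymptotic to $\pi K/2$ as $K\to\infty$.
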